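# Proximal augmented Lagrangian with redundant nonlinear constraints: multiplier drift and sharp complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Proximal augmented Lagrangian (Proximal AL) method for nonconvex problems whose equality constraints satisfy an error bound but may have dependent gradients. For independent gradients, Xie and Wright showed that a proximal coefficient $\beta=\Theta(\epsilon^\eta)$ and a penalty $\rho=\Omega(\epsilon^{-\eta})$ give an $\epsilon$ first-order point in $\mathcal O(\epsilon^{\eta-2})$ outer iterations, for every $\eta\in[0,2]$. We show that under the error bound this remains true exactly for $\eta\ge1$. The smallest penalty that guarantees termination is $\Theta(\max\{1/\epsilon,\beta/\epsilon^2\})$, even if all subproblems are solved globally. We then classify the constraints. For a smooth constraint map with an error bound and a connected feasible set of dimension at least two, the original result holds for all objectives and all $\eta$ if and only if the linear dependencies among the gradients are the same at every feasible point. Projecting the multipliers onto a fixed ball restores the whole range of $\eta$ without this condition.

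## 1 Introduction

Equality constraints are often redundant. This happens when normalization is imposed on several copies of a variable that must also agree, or when a subspace is described by its projection matrix. We consider the problem

$$\min\ f(x)\quad\text{subject to}\quad c(x)=0,\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable. The feasible set is $\mathcal F$, and the columns of $\nabla c(x)\in\mathbb R^{n\times m}$ are the constraint gradients.

**Definition 1 ($\epsilon$-1o, as in [17]).** A point $x$ is an $\epsilon$-1o solution of (1) if $\|c(x)\|\le\epsilon$ and $\|\nabla f(x)+\nabla c(x)\lambda\|\le\epsilon$ for some $\lambda\in\mathbb R^m$.

**Definition 2 (Dependency space).** For $p\in\mathcal F$, let $N(p)\triangleq\{v\in\mathbb R^m\mid\nabla c(p)v=0\}$.

The linear independence constraint qualification (LICQ) says that $N(p)=\{0\}$. We replace it by the weaker error bound $\sigma\operatorname{dist}(x,\mathcal F)\le\|c(x)\|$, which survives the addition of redundant constraints.

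The augmented Lagrangian and the subproblem objective at iteration $k$ are

$$\mathcal L_\rho(x,\lambda)\triangleq f(x)+\lambda^Tc(x)+\frac\rho2\|c(x)\|^2,\qquad \psi_k(x)\triangleq\mathcal L_\rho(x,\lambda_k)+\frac\beta2\|x-x_k\|^2 .$$

> **Algorithm 1 (Proximal AL with safeguard radius $\Lambda\in(0,\infty]$)**
>
> 0. Choose $\rho>0$, $\beta,\epsilon\in(0,1]$, $x_0$, and $\lambda_0$ with $\|\lambda_0\|\le\Lambda$. Set $k=0$.
> 1. Find $x_{k+1}$ with $\|\nabla\psi_k(x_{k+1})\|\le\epsilon/2$ and $\psi_k(x_{k+1})\le\psi_k(x_k)$.
> 2. Set $\mu_{k+1}=\lambda_k+\rho c(x_{k+1})$, and let $\lambda_{k+1}$ be its projection onto $\{\lambda\mid\|\lambda\|\le\Lambda\}$.
> 3. Stop if $(x_{k+1},\mu_{k+1})$ satisfies both inequalities of Definition 1. Otherwise increase $k$ and go to Step 1.

We call the case $\Lambda=\infty$, in which $\lambda_k=\mu_k$, the *classical* method. It goes back to Rockafellar [15] and is the method analyzed by Xie and Wright [17]. Our question is what redundant constraints do to their trade-off between $\rho$, $\beta$ and the number of iterations.

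### 1.1 Complexity measures

We count outer iterations:

$$T_\epsilon\triangleq\inf\{k\ge1\mid\|\nabla_x\mathcal L_0(x_k,\mu_k)\|\le\epsilon,\ \|c(x_k)\|\le\epsilon\}.$$

A *run* is any sequence consistent with Steps 1 and 2. Our upper bounds hold for every run, as do those of [17]. We also measure the penalty $\rho$ that a bound requires, since it governs the conditioning of the subproblems.

### 1.2 Related work

**Proximal AL with independent or linear constraints.** Under uniform LICQ, [17] proves $T_\epsilon=\mathcal O(\epsilon^{\eta-2})$ for $\beta=\epsilon^\eta/2$, $\rho=\Omega(\epsilon^{-\eta})$ and $\eta\in[0,2]$. For $\eta=0$ the penalty does not depend on the accuracy. Linearized methods with the classical multiplier update are analyzed in [5, 14], also under LICQ. The second of these addresses a question of Alacaoglu and Wright [1] about fixed penalties with large dual steps. For linear constraints redundancy is harmless, because all multiplier increments lie in a fixed subspace [9].

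**AL under weaker regularity.** The error bound is locally equivalent to an inequality $\|\nabla c(x)c(x)\|\ge\sigma'\|c(x)\|$; see [2]. Inequalities of this type underlie the complexity results of [7, 13, 16], in which the penalty grows to order $1/\epsilon$. The safeguarded method of [8] also increases the penalty. Andreani et al. [2] show that the error bound is the weakest constraint qualification that guarantees bounded multiplier estimates in the safeguarded method. Kanzow and Steck [10] compare the classical and safeguarded methods on an example. Locally, second-order sufficiency gives convergence without a constraint qualification [6]. Related first-order methods for composite problems are studied in [12, 18], and [12] includes lower bounds for a family of single-loop schemes.

We know of no earlier result that decides whether the theorem of [17] needs LICQ or only the error bound.

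### 1.3 Contributions

1. Under the error bound, the classical method needs a penalty of order exactly $\max\{1/\epsilon,\beta/\epsilon^2\}$ (Theorems 1 and 3). For constant $\beta$, one redundant constraint raises the required penalty from $\mathcal O(1)$ to $\Theta(\epsilon^{-2})$.
2. A penalty of order $1/\beta$ suffices if the multipliers are safeguarded, or if $N(p)$ is constant (Theorem 2). In particular, the safeguarded method needs $\mathcal O(\epsilon^{-2})$ iterations with a fixed penalty under the error bound alone.
3. For the classical method, constancy of $N(p)$ is also necessary when $\mathcal F$ is connected and has dimension at least two (Theorem 4 and Corollary 2).

**Table 1.** Penalty that gives $T_\epsilon=\mathcal O(\epsilon^{\eta-2})$ when $\beta=\epsilon^\eta/2$.

| Constraints | Update | Order of $\rho$ | Source |
|---|---|---|---|
| LICQ | classical | $\epsilon^{-\eta}$ suffices | [17] |
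| Error bound | classical | $\max\{\epsilon^{-1},\epsilon^{\eta-2}\}$ is necessary and sufficient | Theorems 1, 3 |
| Error bound, constant $N$ | classical | $\epsilon^{-\eta}$ suffices | Theorem 2 |
| Error bound | safeguarded | $\epsilon^{-\eta}$ suffices | Theorem 2 |

The mechanism is geometric. For large $\rho$, the classical update nearly projects $\lambda_k$ onto the affine set of least-squares multipliers at a feasible point $p$ near $x_{k+1}$. This set is parallel to $N(p)$. Under LICQ it is a single point, so the update forgets the past. If $N(p)$ turns as $p$ moves, successive projections can build up a large component in $N(p)$. Eventually each dual step raises $\mathcal L_\rho$ enough to pay for the next primal step, and the motion sustains itself.

### 1.4 Organization

Section 2 states the assumptions, and Section 3 proves the upper bounds. Section 4 gives the matching lower bound on $\rho$. Section 5 classifies the constraints, and Section 6 concludes. Two elementary lemmas are proved in the Appendix.

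## 2 Preliminaries

**Notation.** Norms are Euclidean or spectral. We write $\bar x$ for a feasible point nearest to $x$, and set

$$\Delta x_k\triangleq x_k-x_{k-1},\quad d_k\triangleq\rho c(x_k),\quad X_k\triangleq\sum_{j=1}^k\|\Delta x_j\|^2,\quad Y_k\triangleq\sum_{j=1}^k\|d_j\|^2 .$$

By Step 1,

$$\nabla f(x_k)+\nabla c(x_k)\mu_k=r_k-\beta\Delta x_k,\qquad\|r_k\|\le\epsilon/2.\tag{2}$$

**Assumptions.** The constants below do not depend on $\rho$, $\beta$ or $\epsilon$.

**Assumption 1.** There are $\rho_0\ge0$, $\Lambda_0$ and $\bar U\ge\bar L$ such that $f+\frac{\rho_0}2\|c\|^2\ge\bar L$ on $\mathbb R^n$, $\ \mathcal L_\rho(x_0,\lambda_0)\le\bar U$, and $\|\lambda_0\|\le\Lambda_0$.

This allows starting points with $\|c(x_0)\|^2=\mathcal O(1/\rho)$, as in [17]. Define $S\triangleq\{x\mid f(x)+\frac{\rho_0}2\|c(x)\|^2\le\bar U+2\}$.

**Assumption 2.** There are positive constants $M_f,L_f,L_c,\sigma,\delta$ and an open convex set $\mathcal D$, containing all points within distance $1$ of $S$, such that:

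(i) on $\mathcal D$, $\|\nabla f\|\le M_f$, and $\nabla f$ and $\nabla c$ have Lipschitz constants $L_f$ and $L_c$;

(ii) $\sigma\operatorname{dist}(x,\mathcal F)\le\|c(x)\|$ for all $x\in\mathcal D$ with $\|c(x)\|\le\delta$.

We do not require $S$ to be compact. If it is, Assumption 2 follows from an error bound near each feasible point. The next lemma uses only the conditions on $c$. Part (c) is known [3].

**Lemma 1.** *Suppose that Assumption 2 holds.*

*(a) If $x,\bar x\in\mathcal D$ and $\|c(x)\|\le\delta$, then for all $v\in\mathbb R^m$,*

$$|v^Tc(x)|\le\frac1\sigma\|\nabla c(x)v\|\,\|c(x)\|+\frac{L_c}{2\sigma^2}\|v\|\,\|c(x)\|^2 .$$

*(b) If $p\in\mathcal F\cap\mathcal D$ and $v\perp N(p)$, then $\|\nabla c(p)v\|\ge\sigma\|v\|$.*

*(c) Near each $p\in\mathcal F\cap\mathcal D$, the set $\mathcal F$ is a submanifold, as smooth as $c$, of dimension $n-\operatorname{rank}\nabla c(p)$.*

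## 3 Outer iteration complexity under an error bound

Assumptions 1 and 2 hold throughout this section. A *constant* depends only on the constants in these assumptions, and on $\Lambda$ if it is finite. Define

$$\Gamma\triangleq\bar U+2-\bar L,\quad G\triangleq M_f+2\sqrt\Gamma+1,\quad C_1\triangleq2\Lambda_0^2+\frac{8G^2}{\sigma^2},\quad K_\epsilon\triangleq\Big\lceil\frac{32\Gamma\beta}{\epsilon^2}\Big\rceil .$$

To prove $T_\epsilon\le K_\epsilon$, we may assume that at least $K_\epsilon$ iterations are performed. We call an index $k\ge0$ *stable* if

$$\|\lambda_k\|^2\le\rho\qquad\text{and}\qquad Y_k\le\rho\,(1+\beta X_k/4).\tag{3}$$

**Lemma 2 (Bounds after a stable index).** *There is a constant $\rho_1\ge\Lambda_0^2$ with the following property. If $\rho\ge\rho_1$ and $k-1$ is stable, then $x_k,\bar x_k\in\mathcal D$, $\ \|x_k-\bar x_k\|\le\|d_k\|/(\sigma\rho)$, and*

$$\beta X_k\le4\Gamma,\quad\|d_k\|^2\le8\Gamma\rho,\quad\|\mu_k\|^2\le16\Gamma\rho,\quad\|\nabla c(x_k)\mu_k\|\le G,\tag{4}$$

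$$\|\mu_k\|^2+\tfrac12\|d_k\|^2\le\|\lambda_{k-1}\|^2+4G^2/\sigma^2,\tag{5}$$

$$\|d_k\|\le(2/\sigma)\|\nabla c(x_k)d_k\|.\tag{6}$$

*Proof.* Projection is nonexpansive, so $\|\lambda_j-\lambda_{j-1}\|\le\|d_j\|$. Hence the $j$th multiplier update raises $\mathcal L_\rho$ by at most $\|d_j\|^2/\rho$. Summing these bounds with the decrease conditions of Step 1 gives

$$\mathcal L_\rho(x_k,\lambda_{k-1})+\frac\beta2X_k\le\bar U+\frac{Y_{k-1}}\rho\le\bar U+1+\frac\beta4X_k .$$

Stability also gives $\lambda_{k-1}^Tc(x_k)\ge-1-\frac\rho4\|c(x_k)\|^2$. For $\rho\ge4\rho_0$ we obtain

$$f(x_k)+\frac{\rho_0}2\|c(x_k)\|^2+\frac\rho8\|c(x_k)\|^2+\frac\beta4X_k\le\bar U+2 .$$

Thus $x_k\in S$, and the first two bounds in (4) hold. The third follows from $\mu_k=\lambda_{k-1}+d_k$ and $\Gamma\ge2$. The fourth follows from (2), since $\beta\|\Delta x_k\|\le2\sqrt\Gamma$.

For large $\rho_1$ we have $\|c(x_k)\|\le\sqrt{8\Gamma/\rho}\le\min\{\delta,\sigma\}$, which gives the claims about $\bar x_k$. Increase $\rho_1$ so that $4L_c\sqrt{\Gamma\rho}/(2\sigma^2\rho)\le1/8$. Lemma 1(a) then gives

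$$|v^Td_k|\le\frac1\sigma\|\nabla c(x_k)v\|\,\|d_k\|+\frac18\|d_k\|^2\qquad\text{for }v\in\{d_k,\mu_k\}.$$

The choice $v=d_k$ proves (6). The choice $v=\mu_k$ gives

$$\|\mu_k\|^2-\|\lambda_{k-1}\|^2+\|d_k\|^2=2\mu_k^Td_k\le\frac{2G}\sigma\|d_k\|+\frac14\|d_k\|^2\le\frac{4G^2}{\sigma^2}+\frac12\|d_k\|^2,$$

which is (5). ∎

**Lemma 3.** *If $\rho\ge\rho_1$, the index $K_\epsilon-1$ is stable, and $Y_{K_\epsilon}\le\rho^2\epsilon^2K_\epsilon/8$, then $T_\epsilon\le K_\epsilon$.*

*Proof.* Otherwise (2) shows that each $k\in\{1,\dots,K_\epsilon\}$ has $\beta\|\Delta x_k\|>\epsilon/2$ or $\|d_k\|>\rho\epsilon$. This leads to the contradiction

$$\frac{\epsilon^2K_\epsilon}4<\beta^2X_{K_\epsilon}+\frac{Y_{K_\epsilon}}{\rho^2}\le4\Gamma\beta+\frac{\epsilon^2K_\epsilon}8\le\frac{\epsilon^2K_\epsilon}4 .\qquad∎$$

**Theorem 1 (Classical update).** *There is a constant $C$ such that, if $\Lambda=\infty$ and $\rho\ge C\max\{1/\epsilon,\beta/\epsilon^2\}$, then $T_\epsilon\le K_\epsilon$.*

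*Proof.* Choose $C$ so that $\rho\ge\max\{\rho_1,\,C_1K_\epsilon,\,\sqrt{8C_1}/\epsilon\}$. The index $0$ is stable. If $0,\dots,k-1$ are stable and $k\le K_\epsilon$, then summing (5) gives

$$2\|\lambda_k\|^2+Y_k\le C_1k\le\rho,$$

so $k$ is stable. By induction, $Y_{K_\epsilon}\le C_1K_\epsilon\le\rho^2\epsilon^2K_\epsilon/8$, and Lemma 3 applies. ∎

This proof allows $\|\lambda_k\|$ to grow like $\sqrt k$. We next give two conditions that prevent such growth. The proof differences the optimality conditions (2), as in [9, 17], with (6) in place of LICQ.

**Theorem 2 (Safeguard or constant dependencies).** *Suppose that either*

*(a) $4G/\sigma\le\Lambda<\infty$, or*

*(b) $\Lambda=\infty$, and $N(p)$ is the same subspace $N$ for all $p\in\mathcal F\cap\mathcal D$.*

*Then there is a constant $C$ such that $T_\epsilon\le K_\epsilon$ whenever $\rho\ge C/\beta$.*

*Proof.* In case (a) let $\bar\Lambda\triangleq\Lambda$. In case (b) let

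$$\bar\Lambda\triangleq\Lambda_0+\frac{L_c(1+\Gamma)}{2\sigma^2}+\frac G\sigma+\frac{12L_c\Gamma}{\sigma^2}.$$

Take $C\ge\max\{\rho_1,\bar\Lambda^2\}$. We prove by induction that each $k\le K_\epsilon$ is stable and has $\|\lambda_k\|\le\bar\Lambda$. This holds for $k=0$. Suppose that it holds up to $k-1$, so that Lemma 2 applies at $1,\dots,k$.

Let $2\le j\le k$. We have $\lambda_{j-1}=(1-\theta)\mu_{j-1}$, where $\theta=0$ if the safeguard is inactive, and otherwise

$$0<\theta=\frac{\|\mu_{j-1}\|-\Lambda}{\|\mu_{j-1}\|}\le\frac{\|d_{j-1}\|}\Lambda .$$

With $w_j\triangleq\nabla c(x_j)\mu_j$,

$$\nabla c(x_j)d_j=(w_j-w_{j-1})+\theta w_{j-1}-\big(\nabla c(x_j)-\nabla c(x_{j-1})\big)\lambda_{j-1}.$$

We bound the first term by (2). The second has norm at most $\sigma\|d_{j-1}\|/4$ by (4). Then (6) gives

$$\|d_j\|\le\frac12\|d_{j-1}\|+\frac2\sigma\Big[(L_f+1+L_c\bar\Lambda)\|\Delta x_j\|+\|\Delta x_{j-1}\|+\epsilon\Big].$$

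Square this using $(a+b)^2\le2a^2+2b^2$, and sum over $j$. Since $\|d_1\|^2\le C_1$ by (5), we obtain

$$Y_k\le C_2(1+X_k+k\epsilon^2)\tag{7}$$

with a constant $C_2$ independent of $C$. Because $k\epsilon^2\le32\Gamma+1$, the second inequality in (3) holds once $C\ge C_2(32\Gamma+2)$. This completes the inductive step in case (a).

In case (b) we must still bound $\lambda_k$. Let $P$ be the orthogonal projector onto $N$. Since $P\nabla c(\bar x_j)^T=0$, a Taylor expansion at $\bar x_j$ gives $\|Pd_j\|\le L_c\|d_j\|^2/(2\sigma^2\rho)$. The inequality just proved and (4) give $Y_k\le\rho(1+\Gamma)$, so

$$\|P\lambda_k\|\le\Lambda_0+\frac{L_c(1+\Gamma)}{2\sigma^2}.$$

By Lemma 1(b) and (4),

$$\sigma\|(I-P)\lambda_k\|\le\|\nabla c(\bar x_k)\lambda_k\|\le G+L_c\|x_k-\bar x_k\|\,\|\lambda_k\|\le G+\frac{12L_c\Gamma}\sigma .$$

Thus $\|\lambda_k\|\le\bar\Lambda$, and the induction is complete.

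Finally, (4) and (7) give

$$\beta^2Y_{K_\epsilon}\le C_2(\beta+4\Gamma\beta+\epsilon^2K_\epsilon)\le2C_2\epsilon^2K_\epsilon .$$

Lemma 3 applies if $C^2\ge16C_2$. ∎

**Remark 1.** (i) For $\beta=\epsilon^\eta/2$ we have $K_\epsilon=\mathcal O(\epsilon^{\eta-2})$. A penalty $\rho=\Omega(\epsilon^{-\eta})$ is covered by Theorem 1 when $\eta\in[1,2]$, and by Theorem 2 for all $\eta\in[0,2]$. Neither theorem needs the summability of $\|r_k\|^2$ assumed in [17].

(ii) The passage from first- to second-order complexity in [17, Corollary 1] uses no constraint qualification, so it applies to both theorems.

## 4 A lower bound on $\rho$

We show that the penalty in Theorem 1 cannot be reduced. Let $x=(t,y)\in\mathbb R^2$ and

$$c(t,y)=(y\cos t,\ y\sin t).\tag{8}$$

Then $\|c(x)\|=|y|=\operatorname{dist}(x,\mathcal F)$. The feasible set and the quadratic penalty are those of the single linear constraint $y=0$. However, $N(t,0)$ is spanned by $(-\sin t,\cos t)$ and turns with $t$.

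Given $\gamma\triangleq\beta\rho$, let $h\in(0,\pi)$ be the solution of $h\tan(h/2)=2/\gamma$, and put

$$B\triangleq\cot(h/2)=\gamma h/2,\qquad u(s)\triangleq1-\cos s+B\sin s .$$

**Lemma 4.** *The function $F(s)\triangleq\gamma s^2-u(s)^2$ has the unique global minimizer $s=h$.*

As is common in lower-bound constructions [4], we fit the objective to a prescribed trajectory.

**Theorem 3 (Failure with exact subproblem solutions).** *Let $c$ be given by (8), and let $\Lambda=\infty$ and $\lambda_0=0$. For every $\rho\ge1$ and $\beta\in(0,1]$ there are $f\in C^\infty$ and $x_0$, satisfying Assumptions 1 and 2 with absolute constants, for which the following holds. If each subproblem is solved globally, then its solution is unique, and*

$$\max\big\{\|\nabla_x\mathcal L_0(x_k,\lambda_k)\|,\ \|c(x_k)\|\big\}\ge\kappa\max\big\{1/\rho,\ \sqrt{\beta/\rho}\big\}\qquad\text{for all }k\ge1,$$

*where $\kappa>0$ is an absolute constant.*

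*Proof.* Replacing $(f,\lambda_0)$ by $(f+\lambda_0^Tc,0)$ changes neither the subproblems nor the residuals. We may therefore work with any $\lambda_0$ whose norm is bounded by an absolute constant. Identify the multiplier space with $\mathbb C$, so that $c=ye^{it}$. If $\lambda=(1-iB')e^{i\tau}$, then

$$-y+\lambda^Tc(\tau+s,y)=-y\,(1-\cos s+B'\sin s).\tag{9}$$

Let $q\triangleq\cos h$. We use the identities $B\sin h=1+q$ and $B(1-q)=\sin h$.

*Case 1: $B\ge1000$.* Here $h\le0.002$. Put $b\triangleq2\cot h=B-\tan(h/2)$ and $\omega\triangleq-(\ln q)/h\in[h/2,h]$. We claim that the iterates are

$$t_k=kh,\qquad y_k=\frac2\rho(1-q^k),\qquad\lambda_k=(1-iB_k)e^{it_k},\qquad B_k\triangleq B-bq^k.\tag{10}$$

In particular, $x_0=0$ is feasible and $\|\lambda_0\|\le2$. The identities above and $b\sin h=2q$ give

$$1-q+B_k\sin h=\rho y_{k+1},\qquad\sin h+qB_k=B_{k+1}.\tag{11}$$

These are the real and imaginary parts of $\lambda_{k+1}=\lambda_k+\rho c(x_{k+1})$ after division by $e^{it_{k+1}}$. So (10) obeys Step 2.

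Fix a smooth $\chi:\mathbb R\to(0,2]$ that equals $e^{-\xi}$ for $\xi\ge-1/2$ and is constant for $\xi\le-1$. Let $E(t)\triangleq\chi(\omega t)$, so that $E(t_k)=q^k$. Define $g$ and $f$ by

$$\rho g'=-2(B+b)E+2bE^2,\qquad g(+\infty)=0,$$

$$f(t,y)=g(t)-y+\frac{\beta(1-q)}{2q}\Big(y-\frac2\rho\Big)^2 .$$

Then $-8B\le\rho g'<0$. Since $B/\rho=\beta h/2$, both $g'$ and $g''$ are bounded by absolute constants. Moreover, $g\ge0$ and $g(0)\le4B/(\rho\omega)\le4$. Take $\rho_0=1$. The level set $S$ of the shifted objective $f+\lambda_0^Tc$ then lies in a strip $|y|\le C$, with $C$ absolute. Assumptions 1 and 2 hold with a wider strip as $\mathcal D$.

Let $u_k(s)\triangleq1-\cos s+B_k\sin s$ and $\Psi(s)\triangleq2\rho g(t_k+s)+\gamma s^2-u_k(s)^2$. By (9),

$$2\rho\,\psi_k(t_k+s,y)=\Psi(s)+\big(\rho y-u_k(s)\big)^2+\gamma\Big[\frac{1-q}q\Big(y-\frac2\rho\Big)^2+(y-y_k)^2\Big].$$

The bracket is uniquely minimized at $y=qy_k+2(1-q)/\rho=y_{k+1}$. The middle term vanishes at $(h,y_{k+1})$ by (11). It remains to show that $h$ is the unique global minimizer of $\Psi$. By (11) and the definition of $g$,

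$$\tfrac12\Psi'(h)=\rho g'(t_{k+1})+2B-2(1-q^{k+1})B_{k+1}=0 .$$

First let $|s|\le1/2$. With $b_k\triangleq bq^k$,

$$\Psi(s)-F(s)=2\rho g(t_k+s)+2b_k\sin s\,(1-\cos s)+b_k(2B-b_k)\sin^2s .$$

On this interval $E(t_k+s)\le2q^k$, so $\rho g''=\omega E\,(2(B+b)-4bE)\ge-8b_k$. The second derivatives of the three terms are therefore at least $-16b_k$, $-6b_k$ and $Bb_k$. Hence $\Psi-F$ is convex on the interval. Its derivative vanishes at $h$, so Lemma 4 shows that $h$ is the unique minimizer of $\Psi$ there.

Now let $|s|\ge1/2$. Then $\sin^2s\le0.93s^2$. Using $\gamma\ge B^2$ and $|u_k(s)|\le2+B|\sin s|$, we get

$$\Psi(s)-\Psi(0)\ge0.07B^2s^2-16B|s|-4B-4>0 .$$

This proves the claim (10). By (2) with $r_k=0$,

$$\|\nabla_x\mathcal L_0(x_k,\lambda_k)\|\ge\beta h\ge\beta/\sqrt\gamma=\sqrt{\beta/\rho}\ge1/\rho .$$

*Case 2: $B<1000$.* Now $\gamma$ is bounded by an absolute constant. Take $f=-y$, $x_k=(kh,2/\rho)$ and $\lambda_k=(1-iB)e^{ikh}$. The assumptions hold as before, with $\mathcal L_\rho(x_0,\lambda_0)=2/\rho$. The relations (11) hold with $B_k\equiv B$, and

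$$2\rho\,\psi_k(kh+s,y)=F(s)+(\rho y-u(s))^2+\gamma(y-2/\rho)^2 .$$

Since $u(h)=2$, Lemma 4 shows that $x_{k+1}$ is the unique global minimizer. Finally, $\|c(x_k)\|=2/\rho$ and $\sqrt{\beta/\rho}=\sqrt\gamma/\rho$. ∎

Theorems 1 and 3 together give the following result.

**Corollary 1.** *Consider the problems that satisfy Assumptions 1 and 2 with the absolute constants of Theorem 3. Uniformly in $\beta\in(0,1]$ and small $\epsilon$, the least penalty $\rho\ge1$ that guarantees termination of the classical method is of order $\max\{1/\epsilon,\beta/\epsilon^2\}$. In particular, the choice $\beta=\epsilon^\eta/2$, $\rho=C\epsilon^{-\eta}$ with $\eta\in[0,2]$ works for some $C\ge1$ and all small $\epsilon$ if and only if $\eta\ge1$.*

**Remark 2.** (i) In Case 1 the multiplier grows to size about $\sqrt{\beta\rho}$. In the limit the slope $g'$ vanishes, yet the iterates keep advancing by $h$ and $\|c(x_k)\|\to2/\rho$.

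(ii) The level sets in this example are unbounded. For any $K$, we can add to $f$ a nonnegative coercive function of $t$ that has bounded derivatives and vanishes on $[0,Kh]$. The level sets become compact, while the first $K$ iterates are unchanged. The next section gives failures with one fixed coercive objective.

## 5 Determining which constraints cause drift

The example (8) is not special. We now work under the following assumption.

**Assumption 3.** The map $c$ is $C^\infty$ and satisfies an error bound near each feasible point. The set $\mathcal F$, a manifold by Lemma 1(c), is connected and has dimension at least two.

By Lemma 1(c), the rank of $\nabla c$ is constant on $\mathcal F$. The orthogonal projector $P(p)$ onto $N(p)$ is therefore smooth. Put $Q(p)\triangleq I-P(p)$. Given $\ell:\mathbb R^n\to\mathbb R^m$, the projection onto the affine set $\ell(p)+N(p)$ is

$$\Pi_p\nu\triangleq P(p)\nu+Q(p)\ell(p).$$

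Until Corollary 2, suppose that $N$ is not constant. Then the differential of $P$ is nonzero on a nonempty open subset of $\mathcal F$. Among the nonempty open subsets of that set, choose $U$ to maximize the dimension of

$$N_*\triangleq\bigcap_{p\in U}N(p).$$

Every nonempty open subset of $U$ then has the same intersection $N_*$. Let $P_*$ be the projector onto $N_*$. Near each point of $U$, a Taylor expansion at $\bar x$ and the error bound give

$$\|P_*c(x)\|=\mathcal O(\|c(x)\|^2).\tag{12}$$

We use parallel transport in the form given by Kato [11]. Along a piecewise smooth curve $p(t)$ in $\mathcal F$, write $P=P(p(t))$. A solution of $\dot\nu=\dot P\nu$ that lies in $N(p(t))$ at one time does so at all times, because $\frac{d}{dt}(Q\nu)=-\dot PQ\nu$. We call such a solution a *parallel field*. It satisfies $P\dot\nu=0$, because $P\dot PP=0$.

The first lemma finds cycles on which the multiplier moves much faster than the base point, although $\ell$ is small.

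**Lemma 5 (Fast cycles).** *Let $W$ be an open ball centered at a point of $U$, and let $j\ge1$ be an integer. There are $\ell\in C_c^\infty(W;\mathbb R^m)$ with $\|\ell\|_{C^j}\le2^{-j}$ and periodic sequences $p_i\in U\cap W$ and $\nu_i\in N_*^\perp$ such that*

$$\nu_i=\Pi_{p_i}\nu_{i-1},\qquad\|\nu_i-\nu_{i-1}\|^2>j\,\|p_i-p_{i-1}\|^2,\qquad\bigcap_iN(p_i)=N_* .$$

*Proof. Step 1: a closed curve with a periodic parallel field.* Let $p_0$ be the center of $W$. In some tangent direction at $p_0$ we have $\dot P\ne0$. Since $\dot P=\dot PP+(\dot PP)^T$, there is $\bar\nu\in N(p_0)$ with $\dot P\bar\nu\ne0$.

Take local coordinates $(t,z)\in\mathbb R\times\mathbb R^{\dim\mathcal F-1}$ in $U\cap W$, centered at $p_0$, with the $t$-axis in that direction. Fix a small $\tau>0$, and consider graphs of functions $z(t)$ on $[0,\tau]$ that vanish at both ends and have small $C^1$ norm. By continuity, the parallel field starting from $\bar\nu$ has $\dot\nu\ne0$ everywhere on each such graph.

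Choose points $a_1,\dots,a_m$, with $a_l$ close to $(l\tau/(m+1),0)$, such that $\bigcap_lN(a_l)=N_*$. This can be done one point at a time: while the intersection is larger than $N_*$, every nonempty open subset of $U$ contains a point that reduces it. Let $z_0$ be a $C^1$-small polynomial that vanishes at $0$ and $\tau$ and whose graph passes through these points.

Take an $(m+1)$-dimensional space of real polynomials that vanish at $0$, at $\tau$, and at the $t$-coordinates of the $a_l$. For $\varphi$ on a small sphere about the origin of this space, transport $\bar\nu$ along the graph of $z_0+(\varphi,0,\dots,0)$. This defines a continuous map from an $m$-sphere to $\mathbb R^m$. By the Borsuk–Ulam theorem, it takes equal values at some pair $\pm\varphi$.

Go out along one of these two graphs and return along the other. We obtain a closed curve $p(t)$, $t\in[0,2\tau]$, which is smooth on each half and contains every $a_l$. It carries a parallel field with

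$$\nu(0)=\nu(2\tau)=\bar\nu,\qquad\inf_t\|\dot\nu(t)\|>0 .$$

Since $\varphi$ has finitely many zeros, all but finitely many points of the curve are visited only once.

*Step 2: discretization.* Let $J$ be even, $h=2\tau/J$, $t_i=ih$ and $p_i=p(t_i)$. Write $P_i,Q_i,\ell_i$ for the values at $p_i$. Derivatives at corners are one-sided. We have $\|P_iQ_{i-1}\|=\mathcal O(h)$ and $\|Q_iP_{i-1}\|=\mathcal O(h)$. Every parallel field $\zeta$ satisfies

$$P_i\zeta(t_{i\pm1})=\zeta(t_i)+\mathcal O(h^2),\qquad Q_i\zeta(t_{i\pm1})=\pm h\dot\zeta(t_i)+\mathcal O(h^2).\tag{13}$$

Projectors are nonexpansive, so

$$P_i\cdots P_1\zeta(0)=\zeta(t_i)+\mathcal O(h),\qquad P_i\cdots P_J\zeta(2\tau)=\zeta(t_i)+\mathcal O(h).\tag{14}$$

Write $\nu_i=w_i+Q_i\ell_i$ with $w_i\in N(p_i)$ and $w_0=\bar\nu$. The recursion $\nu_i=\Pi_{p_i}\nu_{i-1}$ becomes $w_i=P_iw_{i-1}+P_iQ_{i-1}\ell_{i-1}$. It closes up after $J$ steps exactly when

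$$\mathcal B_J\ell\triangleq\sum_{i=1}^JP_J\cdots P_iQ_{i-1}\ell_{i-1}=\bar\nu-P_J\cdots P_1\bar\nu .\tag{15}$$

Both sides lie in $V\triangleq N(p_0)\cap N_*^\perp$. The right-hand side is $\mathcal O(h)$ by (14).

*Step 3: closing the cycle.* By (13) and (14), every parallel field $\zeta$ satisfies

$$\zeta(2\tau)^T\mathcal B_J\ell=\sum_{i=1}^J\ell_{i-1}^TQ_{i-1}P_i\big(\zeta(t_i)+\mathcal O(h)\big)\longrightarrow\int_0^{2\tau}\ell(p(t))^T\dot\zeta(t)\,dt .$$

Thus $\mathcal B_J$ converges pointwise to a linear map $\mathcal B:C_c^\infty(W;\mathbb R^m)\to V$.

This map is onto. Indeed, suppose that $\zeta(2\tau)\in V$ is orthogonal to its range. Testing with bump functions at the points visited only once shows that $\dot\zeta=0$. Then $\zeta$ is a constant vector in $\bigcap_lN(a_l)=N_*$, so it is zero.

Fix a finite-dimensional space of functions that $\mathcal B$ maps isomorphically onto $V$. On this space $\mathcal B_J$ has a uniformly bounded inverse for large $J$. Hence (15) has a solution with $\|\ell\|_{C^j}=\mathcal O(h)$. For this solution $w_i=\nu(t_i)+\mathcal O(h)$, and (13) gives

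$$\nu_i-\nu_{i-1}=Q_i(Q_i\ell_i-Q_{i-1}\ell_{i-1})-Q_iP_{i-1}w_{i-1}=h\dot\nu(t_i)+\mathcal O(h^2).$$

Multiply $\ell$ and all $\nu_i$ by $h^{-1/2}$. Now $\|\ell\|_{C^j}=\mathcal O(h^{1/2})$ and $\|\nu_i-\nu_{i-1}\|=\Omega(h^{1/2})$, whereas $\|p_i-p_{i-1}\|=\mathcal O(h)$. To finish, take $J$ large and subtract from the $\nu_i$ their common component in $N_*$. ∎

The next lemma shows that one iteration of Proximal AL can imitate one projection.

**Lemma 6 (One iteration).** *Let $f=\phi-\ell^Tc$ with $\phi$ and $\ell$ smooth. Let $z\in U$, and suppose that $\phi(x)=\phi(z)+a\|x-z\|^2$ near $z$, where $a>0$. Given $M,\gamma,\alpha>0$, there are $\theta,\bar\rho>0$ with the following property. Suppose that*

$$\rho\ge\bar\rho,\quad\beta\rho\le\gamma,\quad\|x'-z\|\le M,\quad\lambda=\lambda'+v,\quad\|\lambda'\|\le M,\quad v\in N_*,\quad\|v\|\le\theta\rho,$$

*and put $e\triangleq\Pi_z\lambda'-\lambda'$. Then $\psi\triangleq\mathcal L_\rho(\cdot,\lambda)+\frac\beta2\|\cdot-x'\|^2$ has a local minimizer $x^+$ with*

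$$\|x^+-z\|\le\alpha,\qquad\|\rho c(x^+)-e\|\le\alpha,\qquad\Big|\rho\big(\mathcal L_\rho(x^+,\lambda)-\phi(z)\big)+\tfrac12\|e\|^2\Big|\le\alpha .$$

*Proof.* We work on a small fixed closed ball $Z$ centered at $z$. The implied constants do not depend on $\rho$ or $\theta$, and $e=\mathcal O(1)$.

The function $R(x)\triangleq(\Pi_z\lambda'-\ell(x))^Tc(x)$ vanishes on $\mathcal F$. Its gradient vanishes at $z$, because $\Pi_z\lambda'-\ell(z)\in N(z)$. Hence

$$|R(x)|=|R(x)-R(\bar x)|=\mathcal O(\|x-z\|\,\|c(x)\|).$$

Put $A(x)\triangleq a\rho\|x-z\|^2+\frac12\|\rho c(x)-e\|^2$. Completing the square gives

$$\rho\big(\mathcal L_\rho(x,\lambda)-\phi(z)\big)+\tfrac12\|e\|^2=A(x)+\rho R(x)+\rho v^Tc(x).\tag{16}$$

We have $\|x-z\|^2=\mathcal O(A/\rho)$ and $\|\rho c(x)\|^2=\mathcal O(1+A)$. Together with (12), these bounds show that each of

$$\rho R(x),\qquad\rho v^Tc(x),\qquad\tfrac12\beta\rho\big(\|x-x'\|^2-\|z-x'\|^2\big)$$

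is $\mathcal O\big((\rho^{-1/2}+\theta)(1+A(x))\big)$. So on $Z$, the function $\rho\psi$ equals a constant plus $A$, up to an error of this size.

Since $e\perp N(z)$, there is $\xi=\mathcal O(1)$ with $\nabla c(z)^T\xi=e$. Then $A(z+\xi/\rho)=\mathcal O(1/\rho)$. When $\rho^{-1/2}+\theta$ is small, comparison with this point shows that a minimizer $x^+$ of $\psi$ over $Z$ has $A(x^+)=\mathcal O(\rho^{-1/2}+\theta)$. It is therefore interior to $Z$. The three estimates follow from the definition of $A$ and from (16). ∎

**Theorem 4 (Failure whenever the dependencies turn).** *Suppose that Assumption 3 holds and that $N$ is not constant on $\mathcal F$. There are a coercive $f\in C^\infty$ and a point $x_0\in\mathcal F$ with the following property. For every $\gamma>0$ there are $\kappa,\bar\rho>0$ such that, whenever $\rho\ge\bar\rho$ and $\beta\rho\le\gamma$, the classical method with $\lambda_0=0$ has a run in which*

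$$x_k\text{ is a local minimizer of }\psi_{k-1}\quad\text{and}\quad\|c(x_k)\|\ge\kappa/\rho\qquad\text{for }1\le k\le\kappa\rho^2 .$$

*If $P_*c\equiv0$, in particular if $N_*=\{0\}$, this holds for all $k\ge1$.*

*Proof.* Choose $x_0\in U$ and an open ball $W_0$, centered in $U$, whose closure excludes $x_0$. Choose disjoint open balls $W_1,W_2,\ldots\subset W_0$ centered in $U$. Apply Lemma 5 in $W_j$ with the integer $j$, and let $\ell$ be the sum of the resulting functions. It is smooth and has compact support.

*Itineraries.* Fix $j$, and let $J$ be the period of its cycle. The product $P_J\cdots P_1$ preserves the norm only of vectors in $\bigcap_iN(p_i)=N_*$. One lap of projections is therefore a strict contraction of $N_*^\perp$. Starting from $0$, finitely many laps bring us as close to $\nu_0$ as we wish.

From this finite list of points, delete those at which the projection does not move the multiplier. Perturb the others slightly within $U\cap W_j$, so that they are distinct and lie off the cycle. Follow them by $p_1,p_2,\ldots$, and call the resulting sequence $z_1,z_2,\ldots$ the $j$th *itinerary*. Set

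$$z_0=x_0,\qquad\hat\lambda_0=0,\qquad\hat\lambda_k=\Pi_{z_k}\hat\lambda_{k-1},\qquad e_k=\hat\lambda_k-\hat\lambda_{k-1}.$$

The $\hat\lambda_k$ are bounded and lie in $N_*^\perp$. By nonexpansiveness, they stay close to the corresponding $\nu_i$ on the periodic part. With enough laps and a small enough perturbation, there is thus $\vartheta>0$ such that $\|e_k\|\ge\vartheta$ for all $k$, and

$$\|e_k\|^2\ge j\|z_k-z_{k-1}\|^2+\vartheta\qquad\text{whenever }z_{k-1}\text{ is on the cycle.}\tag{17}$$

*The objective.* Each itinerary has finitely many distinct points. Choose $\phi_j\in C_c^\infty(W_j)$ with $\|\phi_j\|_{C^j}\le2^{-j}$ such that:

- near each itinerary point $z_k$, $k\ge1$, it equals $\phi_j(z_k)+a_j\|x-z_k\|^2$ for some $a_j>0$;
- its values are positive and strictly decreasing along the initial part;
- it vanishes at the points of the cycle.

Let $\phi_0$ be smooth and coercive, with $\phi_0=0$ on $W_0$ and $\phi_0(x_0)=1$. Put $\phi=\sum_{j\ge0}\phi_j$ and $f=\phi-\ell^Tc$.

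*The run.* Given $\gamma$, use an itinerary with $j\ge\gamma$. Let

$$M=1+\sup_k\|\hat\lambda_k\|+\sup_k\|z_k-z_{k-1}\|,$$

and let $\alpha>0$ be small. Take $\theta$ and $\bar\rho$ from Lemma 6, valid at all points of the itinerary. Define $x_k$ recursively by that lemma, with $z=z_k$, $x'=x_{k-1}$, $\lambda=\lambda_{k-1}$ and $v=P_*\lambda_{k-1}$.

We check that its hypotheses persist. As long as they have held, the vectors $\lambda_k'\triangleq(I-P_*)\lambda_k$ satisfy $\|\lambda_k'-\Pi_{z_k}\lambda_{k-1}'\|\le\alpha$. Contraction over each lap then gives

$$\lambda_k'=\hat\lambda_k+\mathcal O(\alpha),\qquad d_k=e_k+\mathcal O(\alpha),$$

with constants that depend only on the itinerary. For small $\alpha$, it follows that $\|\lambda_k'\|\le M$ and $\vartheta/2\le\|d_k\|=\mathcal O(1)$. By (12), $\|P_*\lambda_k\|=\mathcal O(k/\rho)$. This is at most $\theta\rho$ for $k\le\kappa\rho^2$, if $\kappa\le\vartheta/2$ is small enough. If $P_*c\equiv0$, then $P_*\lambda_k=0$ for all $k$.

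It remains to verify the decrease condition in Step 1. For $k\ge1$ and small $\alpha$, Lemma 6 gives

$$\rho\psi_k(x_k)=\rho\mathcal L_\rho(x_k,\lambda_{k-1})+\|d_k\|^2=\rho\phi(z_k)+\tfrac12\|e_k\|^2+\mathcal O(\alpha)\ge\rho\phi(z_k).$$

Also $\psi_0(x_0)=\phi(z_0)$. Hence

$$\rho\big(\psi_{k-1}(x_k)-\psi_{k-1}(x_{k-1})\big)\le\rho\big(\phi(z_k)-\phi(z_{k-1})\big)-\tfrac12\big(\|e_k\|^2-\gamma\|z_k-z_{k-1}\|^2\big)+\mathcal O(\alpha).$$

If $z_{k-1}$ is on the cycle, the right-hand side is negative by (17), for small $\alpha$. For the finitely many other indices, $\phi(z_k)<\phi(z_{k-1})$, so it is negative for large $\bar\rho$. ∎

**Corollary 2 (Classification).** *Under Assumption 3, the following are equivalent.*

*(i) The space $N(p)$ does not depend on $p\in\mathcal F$.*

*(ii) For every coercive $f\in C^\infty$, $x_0\in\mathcal F$ and $\eta\in[0,2]$, there is $C$ such that the following holds for all $\epsilon\in(0,1]$. Every run of the classical method with $\lambda_0=0$, $\beta=\epsilon^\eta/2$ and $\rho\ge C\epsilon^{-\eta}$ has $T_\epsilon\le C\epsilon^{\eta-2}$.*

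*Proof.* Theorem 2(b) shows that (i) implies (ii). If (i) fails, take $f$ and $x_0$ from Theorem 4 and fix $\eta\in(2/3,1)$. For any $C$, let $\rho=C\epsilon^{-\eta}$ and $\gamma=C/2$. For small $\epsilon$ we have $\kappa/\rho>\epsilon$, so some run has $T_\epsilon>\kappa C^2\epsilon^{-2\eta}>C\epsilon^{\eta-2}$. ∎

**Remark 3.** (i) Condition (i) holds under LICQ and for affine constraints. It also holds if $\nabla c$ has constant rank in a neighborhood of $\mathcal F$ in $\mathbb R^n$. In that case the image of $c$ is locally a manifold, and $N(p)$ is its normal space at $0$. Constant rank on $\mathcal F$ alone is not enough, since Assumption 3 always implies it.

(ii) Normalization combined with consensus violates the condition. Take

$$c(u,w)=(u-w,\ \|u\|^2-1,\ \|w\|^2-1),\qquad u,w\in\mathbb R^r,\quad r\ge3 .$$

The feasible set is a sphere whose tangent spaces are the null spaces of $\nabla c^T$, so Assumption 3 holds. The space $N(u,u)$ is spanned by $(-2u,1,-1)$, so $N_*=\{0\}$. Thus one smooth objective defeats every choice $\beta=\epsilon^\eta/2$, $\rho=C\epsilon^{-\eta}$ with $0<\eta<1$. For small $\epsilon$, some run is never again $\epsilon$-feasible after leaving $x_0$. Deleting the last constraint restores LICQ and the bound of [17].

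(iii) The runs in Theorem 4 use specially chosen local minimizers. They satisfy all the subproblem conditions behind the outer iteration bounds of [17], including the second-order condition. A particular inner solver need not produce them. The run in Theorem 3 involves no such choice.

## 6 Conclusion

Redundant nonlinear constraints change the complexity of Proximal AL, even when they leave the feasible set and the quadratic penalty unchanged. Under an error bound, the classical update requires a penalty of order $\max\{1/\epsilon,\beta/\epsilon^2\}$. On connected feasible sets of dimension at least two, it keeps the full guarantee known under LICQ exactly when the dependencies among the constraint gradients are constant. A fixed safeguard restores that guarantee under the error bound alone.

Several questions remain. We do not know whether Corollary 2 holds when all subproblems must be solved globally, or what replaces it when $\mathcal F$ is a curve. The objective in Theorem 4 is not analytic, and a fixed analytic problem may behave better. It would also be useful to identify the corresponding condition for inequality constraints.

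## References

1. A. Alacaoglu, S. J. Wright. Complexity of single loop algorithms for nonlinear programming with stochastic objective and constraints. AISTATS (2024).
2. R. Andreani, G. Haeser, R. W. Prado, L. D. Secchin. Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. Optimization Online (2025).
3. R. Behling, A. Iusem. The effect of calmness on the solution set of systems of nonlinear equations. Math. Program. 137 (2013).
4. C. Cartis, N. I. M. Gould, Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM J. Optim. 20 (2010).
5. L. El Bourkhissi, I. Necoara. Complexity of a linearized augmented Lagrangian method for nonconvex minimization with nonlinear equality constraints. arXiv:2301.08345.
6. D. Fernández, M. V. Solodov. Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. SIAM J. Optim. 22 (2012).
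7. F. Goyens, G. N. Grapiglia. Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints. arXiv:2601.02134.
8. C. He, Z. Lu, T. K. Pong. A Newton-CG based augmented Lagrangian method for finding a second-order stationary point of nonconvex equality constrained optimization with complexity guarantees. arXiv:2301.03139.
9. M. Hong, D. Hajinezhad, M.-M. Zhao. Prox-PDA: The proximal primal-dual algorithm for fast distributed nonconvex optimization and learning over networks. ICML (2017).
10. C. Kanzow, D. Steck. An example comparing the standard and safeguarded augmented Lagrangian methods. Oper. Res. Lett. 45 (2017).
11. T. Kato. On the adiabatic theorem of quantum mechanics. J. Phys. Soc. Japan 5 (1950).
12. L. Li, K. Deng, J. Hu, C. Cui. Dual-accelerated linearized augmented Lagrangian method with a constant penalty for nonconvex composite optimization. arXiv:2611.40934.
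13. Z. Li, P.-Y. Chen, S. Liu, S. Lu, Y. Xu. Rate-improved inexact augmented Lagrangian method for constrained nonconvex optimization. AISTATS (2021).
14. B. Liu, K. Deng, Z. Wang, Z. Wen. A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates. arXiv:2608.19847.
15. R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Math. Oper. Res. 1 (1976).
16. M. F. Sahin, A. Eftekhari, A. Alacaoglu, F. Latorre, V. Cevher. An inexact augmented Lagrangian framework for nonconvex optimization with nonlinear constraints. NeurIPS (2019).
17. Y. Xie, S. J. Wright. Complexity of proximal augmented Lagrangian for nonconvex optimization with nonlinear equality constraints. J. Sci. Comput. 86 (2021); arXiv:1908.00131.
18. L. Zhu, J. Li. Nonconvex composite functional constraints via first-order augmented Lagrangian methods under local regularity. arXiv:2607.08954.

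## Appendix: Proofs of elementary lemmas

**Proof of Lemma 1.** (a) Since $c(\bar x)=0$,

$$\|c(x)-\nabla c(x)^T(x-\bar x)\|\le\tfrac12L_c\|x-\bar x\|^2 .$$

Take the inner product with $v$ and use $\|x-\bar x\|\le\|c(x)\|/\sigma$.

(b) Choose $\xi$ with $\nabla c(p)^T\xi=v$. Apply (a) at $x=p+t\xi$, where $c(x)=tv+\mathcal O(t^2)$. Dividing by $t$ and letting $t\downarrow0$ gives $\|v\|^2\le\|\nabla c(p)v\|\,\|v\|/\sigma$.

(c) Let $Q$ be the projector onto $N(p)^\perp$. The map $Qc:\mathbb R^n\to N(p)^\perp$ is a submersion at $p$. Near $p$, its zero set is therefore a manifold of the stated dimension that contains $\mathcal F$. If $x$ lies in this zero set, then $v=c(x)\in N(p)$, so $\|\nabla c(x)v\|\le L_c\|x-p\|\,\|v\|$. For $x$ close to $p$, part (a) gives $\|v\|^2\le\frac12\|v\|^2$. Hence $x\in\mathcal F$. ∎

**Proof of Lemma 4.** Put $\theta=h/2\in(0,\pi/2)$. Then $\gamma=(\cot\theta)/\theta$ and $u(\theta+r)=1+\sin r/\sin\theta$. Define

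$$H(r)\triangleq\sin^2\theta\;F(\theta+r)=\frac{\sin\theta\cos\theta}\theta(r+\theta)^2-(\sin r+\sin\theta)^2 .$$

Its derivative satisfies

$$\tfrac12H'(r)=\frac{\sin\theta\cos\theta}\theta(r+\theta)-\tfrac12\sin2r-\sin\theta\cos r .$$

This function is strictly convex on $[0,\pi/2]$, negative at $0$, and zero at $\theta$. It is positive on $[\pi/2,\pi]$. So $\theta$ is the unique minimizer of $H$ on $[0,\pi]$. For $0<r\le\theta$,

$$H(-r)-H(r)=4\sin\theta\,(\sin r-r\cos\theta)>0 .$$

Thus $h$ is the unique minimizer of $F$ on $[0,\pi]$.

For $0<s<\pi$ we have $|u(-s)|<u(s)$, so $F(-s)>F(s)$. Also $F(-\pi)=F(\pi)>F(h)$. Finally, if $|s|>\pi$, reducing $s$ modulo $2\pi$ to $[-\pi,\pi]$ strictly decreases $F$. ∎
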